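# A Factorial Lower Bound for Random Admissible Pivots in LP and LCP

Claude

*Autonomous unpublished manuscript*

Fukuda, Lüthi and Namiki proved that a fully nondegenerate LP (linear program) with optimal basis $B^*$ can be solved from any basis $B$ by $|B^*\setminus B|$ admissible pivots. Hence a uniformly random choice among the admissible pivots solves such an LP in at most $n^{n+1}$ expected steps, where $n$ is the number of nonnegative variables. We show that this estimate is correct up to the constant in the exponent. On a fully nondegenerate, acyclic, planar shortest path problem with $n$ arcs, the random rule needs at least $n^{(1/2-o(1))n}$ pivots with high probability, although there are fewer than $2^n$ bases. We also give an LP on which every rule that must perform one of $t$ randomly sampled admissible pivots needs $2^{\Omega(n/(t\log n))}$ expected steps, even if it knows $B^*$. For a rule that knows $B^*$, samples of size $O(n\log n)$ give a polynomial bound on every fully nondegenerate LP with an optimum. Both lower bounds carry over to LCPs (linear complementarity problems) with sufficient matrices.

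*Key words:* admissible pivots, criss-cross methods, randomized pivot rules, lower bounds.

## 1. INTRODUCTION

Take an LP with $n$ nonnegative variables,

$$\text{maximize } c^Tx \text{ subject to } Ax=b,\ x\ge 0 .$$

An admissible pivot repairs one primal or dual infeasibility of the current basis. It is defined by two signs in the dictionary and involves no ratio test. The primal and dual simplex methods use such pivots, and so does the criss-cross method (Terlaky, 1987; Wang, 1987).

Fukuda, Lüthi and Namiki (1997) showed that, if the LP is fully nondegenerate and has an optimum, admissible pivots lead from any basis to the optimal one in the least conceivable number of steps. Fukuda and Terlaky (2000) obtained a linear bound without nondegeneracy, and Forsgren and Wang (2019) gave another short pivoting sequence. Simplex pivots behave differently: see Baligács *et al.* (2026) for an account of the recent disproof of the polynomial Hirsch conjecture.

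The existence theorem has one immediate algorithmic consequence. A short sequence starts at every basis, so a random choice among the admissible pivots terminates with probability one. No choice can do much damage either, since a pivot lengthens the shortest remaining sequence by at most one. This suggests two questions.

**Question 1:** How many steps does the random admissible pivot rule need?

**Question 2:** Suppose a rule knows the optimal basis, but at each step is offered only a random sample of the admissible pivots. How large must the sample be for the rule to finish in polynomially many steps?

The closest earlier result is due to Morris (2002). He constructed P-matrix LCPs of odd order $\nu$ on which random diagonal pivoting takes at least $((\nu-1)/2)!$ expected steps; see also Foniok *et al.* (2009). His examples do not come from LPs, whose complementarity matrices are skew-symmetric and allow no diagonal pivot.

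For LPs, the least-index criss-cross rule can take exponentially many pivots (Roos, 1990; Fukuda and Kaluzny, 2004), and Friedmann *et al.* (2011, 2014) proved subexponential lower bounds for randomized simplex rules. On nondegenerate problems these methods never repeat a basis, so they stop within $2^n$ pivots. Baligács *et al.* (2026) proved a superpolynomial bound for all algorithms on acyclic unique sink orientations, but their instances are not known to arise from LPs. We know of no earlier superpolynomial lower bound for either question.

We answer Question 1 by showing that the worst-case expected number of pivots, over fully nondegenerate LPs with an optimum, is $n^{\Theta(n)}$. So the phenomenon found by Morris, random pivoting that is far slower than trying every basis, already occurs in linear programming. Our example is a shortest path problem with small integer costs, and from the same start the simplex method solves it in fewer than $n/2$ pivots. For Question 2 we show, in the same class of LPs, that the sample size needed is $n$ up to logarithmic factors. A dictionary can have order $n^2$ admissible pivots.

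Section 2 states the results and proves the upper bounds. Sections 3 and 4 contain the two constructions.

## 2. MAIN RESULTS

### 2.1. Dictionary notation

We assume that $A$ has full row rank. A basis $B\subseteq\{1,\dots,n\}$ with complement $N$ has the dictionary

$$x_i=d_{ig}+\sum_{j\in N}d_{ij}x_j\quad(i\in B),\qquad x_f=d_{fg}+\sum_{j\in N}d_{fj}x_j, \tag{1}$$

where $x_f$ is the objective. The LP is *fully nondegenerate* if $d_{ig}\neq0$ and $d_{fj}\ne0$ for all $i\in B$ and $j\in N$, at every basis. **All LPs below are fully nondegenerate and have an optimal solution.** The optimal basis $B^*$ is then unique.

A basic variable $r$ is *infeasible* if $d_{rg}<0$, and its *partners* are the $s\in N$ with $d_{rs}>0$. A nonbasic variable $s$ is *infeasible* if $d_{fs}>0$, and its *partners* are the $r\in B$ with $d_{rs}<0$. An *admissible pivot* exchanges an infeasible variable with one of its partners. The sign of $d_{rs}$ tells which variable plays which role, so each admissible pivot arises exactly once in this way.

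The *distance* of $B$ is $k=|B^*\setminus B|\le n/2$. The variables in $B\setminus B^*$ and $B^*\setminus B$ are *misplaced*. A pivot changes the distance by $-1$, $0$ or $+1$ according as two, one or none of its variables are misplaced.

**Theorem 1** (Fukuda *et al.*, 1997, Theorem 5). From a basis at distance $k$, some sequence of $k$ admissible pivots leads to $B^*$.

The next lemma is a standard duality argument.

**Lemma 2.** Every infeasible variable has a misplaced partner.

*Proof.* Let $x^*$ be the optimal solution. If $d_{rg}<0$, then $0\le x^*_r=d_{rg}+\sum_{j\in N}d_{rj}x_j^*$ gives a partner $j$ with $x^*_j>0$. Hence $j\in B^*\setminus B$.

The optimal dictionary gives $x_f=\text{const}-\sum_j y_j^*x_j$, where $y^*\ge0$ vanishes on $B^*$. Substituting (1) yields $d_{fs}=-y^*_s-\sum_{i\in B}y_i^*d_{is}$. If $d_{fs}>0$, then some partner $i$ has $y^*_i>0$, and hence $i\in B\setminus B^*$. ∎

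### 2.2. Linear programming case

We consider the following rules. In each case $\tau$ denotes the number of pivots made until $B^*$ is reached.

- The *uniform rule* draws an admissible pivot uniformly at random. We give each admissible pivot the *weight* 1.
- The *two-stage rule* draws an infeasible variable uniformly, and then one of its partners uniformly. Here the weight of a pivot is the reciprocal of the number of partners of its infeasible variable.
- A *$\beta$-biased* version of either rule multiplies each weight by a factor in $[1,\beta]$, and draws a pivot with probability proportional to the result. The case $\beta=1$ is the rule itself.
- A *$t$-sample rule* is shown $t$ independent, uniformly random admissible pivots at each step, and must perform one of them.

The bias factors and the choice within a sample are arbitrary. They may depend on the numerical data, on $B^*$ and on the whole history.

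We begin with the upper bounds. Part (a) uses the argument that Foniok *et al.* (2009) give for P-matrix LCPs, where the short sequence is due to Stickney and Watson (1978).

**Proposition 3.** Start from a basis at distance $k$.

(a) The uniform rule and the two-stage rule satisfy $E\tau\le n^{n+1}$.

(b) Suppose only one half of each pivot is drawn uniformly, either the infeasible variable or its partner. A rule that knows $B^*$ can choose the other half so that $E\tau\le nk$.

(c) If $t\ge3n\ln n$, some $t$-sample rule that knows $B^*$ satisfies $E\tau\le2n^2k$.

*Proof.* We may assume $k\ge 1$, so that $n\ge2$.

(a) Each admissible pivot has probability at least $n^{-2}$. By Theorem 1, each block of $\lfloor n/2\rfloor$ steps reaches $B^*$ with probability at least $n^{-n}$.

(b) Choose the free half to be misplaced. This is possible by Lemma 2 for the partner, and by Theorem 1 for the infeasible variable. The distance then never increases. By the same two statements, the random half is also misplaced with probability at least $1/n$.

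(c) Perform a sampled pivot that minimizes the new distance. By Lemma 2, at least a fraction $1/n$ of the admissible pivots do not increase the distance. So it increases with probability at most $(1-1/n)^t\le n^{-3}$. By Theorem 1 it decreases with probability at least $n^{-2}$. The expected decrease per step is therefore at least $1/(2n^2)$. ∎

The first main theorem shows that the bound in (a) has the right form.

**Theorem 4.** Fix $\delta\ge0$ and let $\beta=\lceil n^\delta\rceil$. In each of the following cases, for every sufficiently large $n$, there is an LP with $n$ variables and a feasible starting basis $B_0$ with the stated property.

(a) If $\delta<1/2$, every $\beta$-biased uniform rule has $\tau\ge n^{(1/2-\delta-o(1))n}$ with probability $1-o(1)$.

(b) If $\delta<1/3$, every $\beta$-biased two-stage rule has $\tau\ge n^{(1/6-\delta/2-o(1))n}$ with probability $1-o(1)$.

Each of these LPs is a fully nondegenerate single-sink shortest path problem. Its digraph is acyclic and planar, may have parallel arcs, and has integer costs in $[0,n]$. The simplex method has exactly one run from $B_0$, and this run has length $|B^*\setminus B_0|$.

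Taking $\delta=0$, both unbiased rules have worst-case expected length $n^{\Theta(n)}$. Compare Theorem 4(b) with Proposition 3(b): leaving either half of the pivot to chance costs at most a factor $n$, while leaving both halves to chance can cost a factor $n^{\Omega(n)}$.

The second main theorem shows that the sample size in Proposition 3(c) is nearly optimal.

**Theorem 5.** For every even $n=2m$ there is a fully nondegenerate LP with $n$ variables, of polynomial encoding length and with a basis at distance $m$, that has the following property. Let $t\ge1$ and

$$K=\left\lfloor \frac{m}{80\,t\,(2\log_2n+1)}\right\rfloor .$$

Then every $t$-sample rule, started at any basis of distance at least $K$, satisfies

$$\Pr[\tau\le T]\le(T+1)\,2^{-K/2}\qquad\text{for all }T\ge0 .$$

In particular, no $t$-sample rule has polynomial expected length if $t=o(n/\log^2n)$.

Both proofs use a standard drift estimate; compare Hajek (1982).

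**Lemma 6.** Let $\Psi$ be a positive function on the bases, and suppose $\Psi\ge H$ on a set $\mathcal G$ of bases containing $B^*$. Suppose that the starting basis has $\Psi\le\eta$. Suppose also that, after every history ending at a basis $B\notin\mathcal G$, the next basis $B'$ satisfies $E\,\Psi(B')\le\Psi(B)+\eta$. Then $\Pr[\tau\le T]\le(T+1)\eta/H$.

*Proof.* Stop the process when it first enters $\mathcal G$. After $\lfloor T\rfloor$ steps the expectation of $\Psi$ is at most $(T+1)\eta$. Apply Markov's inequality. ∎

### 2.3. LCP case

An LP with $n$ variables gives an LCP with $n$ complementary pairs $(x_j,y_j)$. Its matrix is skew-symmetric, hence sufficient. Its complementary bases correspond to the LP bases, and their dictionaries are

$$x_i=d_{ig}+\sum_{j\in N}d_{ij}x_j\quad(i\in B),\qquad y_j=-d_{fj}-\sum_{i\in B}d_{ij}y_i\quad(j\in N).$$

All diagonal entries vanish. An admissible transformation in the sense of Fukuda *et al.* (1997) is therefore a double pivot, specified by a row with negative constant and a positive entry in that row. These choices are exactly the pairs consisting of an infeasible variable and a partner. This proves the following.

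**Corollary 7.** The lower bounds of Theorems 4 and 5 hold for admissible transformations in nondegenerate, feasible LCPs of order $n$ with skew-symmetric matrices.

## 3. A SHORTEST PATH EXAMPLE

### 3.1. The network

Let $a,p,M$ be positive integers. The network has a sink $z$, a hub $u$, nodes $v_0,\dots,v_M$, and the following arcs.

- *Rim arcs* $e_j=(v_j,v_{j-1})$ of cost 0, for $1\le j\le M$.
- *Spokes* $s_j=(v_j,u)$ of cost $M+1-j$, for $1\le j\le M$.
- A bundle $P$ of $a$ directed paths $P_1,\dots,P_a$ from $u$ to $z$. Each has $p$ arcs, and $P_i$ has cost $i$.
- A bundle $Q$ of $ap$ directed paths $Q_1,\dots,Q_{ap}$ from $u$ to $v_0$. Each has $a$ arcs, and $Q_i$ has cost $a+i$.
- A bundle $R$ consisting of one directed path from $v_0$ to $z$, with $ap$ arcs and cost 0.

Each path has its own inner nodes, and its whole cost is placed on its first arc. The number of arcs is

$$n=2M+2ap+a^2p. \tag{2}$$

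Every node other than $z$ sends one unit of flow to $z$, and the total cost is to be minimized. The digraph is acyclic. Deleting $u$ leaves a tree, so the digraph is also planar. All arcs of this tree have cost 0 and point towards $z$.

We use the usual description of network dictionaries (Chvátal, 1983). The bases are the spanning trees.

A tree arc cuts off a set $X$ of nodes from $z$. Its flow is $|X|$ if it points towards $z$, and $-|X|$ otherwise. So *a tree arc is infeasible exactly when it points away from $z$, and its partners are the nontree arcs leaving $X$.*

A nontree arc closes a cycle, which we orient along that arc. The arc is infeasible when the signed cost of the cycle is negative, and *its partners are the arcs that the cycle traverses backwards.*

Every cycle passes through $u$. Define the *price* of an arc at $u$ to be its cost if it is the first arc of a path, and minus its cost if it is a spoke. Naming first arcs by their paths, the prices increase strictly in the order

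$$s_1,\dots,s_M,\ P_1,\dots,P_a,\ Q_1,\dots,Q_{ap}. \tag{3}$$

The signed cost of a cycle is the price of the arc by which it leaves $u$, minus the price of the arc by which it returns. So *a nontree arc is infeasible exactly when its cycle leaves $u$ by an arc earlier in* (3) *than the arc by which it returns.*

No tree flow and no cycle cost is zero, so the LP is fully nondegenerate. The optimal basis $B^*$ consists of the first arc of $P_1$ and all arcs not incident with $u$. Let $B_0$ be obtained from $B^*$ by replacing all rim arcs with all spokes. It is feasible and has distance $M$.

### 3.2. The admissible pivots

Fix a spanning tree, and let $q$ be the number of rim arcs in it. These arcs divide $v_0,\dots,v_M$ into intervals, which we call *pieces*. The piece $\{v_0,\dots,v_F\}$ containing $v_0$ is the *head*. The head has at most one tree spoke, and every other piece has exactly one. If $q<M$, we call the first missing rim arc $e_{F+1}$ the *gate*.

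Each path of a bundle misses at most one arc of the tree, and is *complete* if it misses none. A bundle has at most one complete path, and is *closed* if it has one. We introduce a fourth link $S$ between $u$ and $v_0$, and call it closed if the head has a tree spoke. The closed links form a spanning tree on $\{u,v_0,z\}$. This leaves five possible *states* $\sigma$:

| $\sigma$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| closed links | $P,R$ | $R,S$ | $Q,R$ | $P,Q$ | $P,S$ |

The idea of the example is as follows. The short sequence from $B_0$ stays in state 0 and exchanges the gate with a spoke $M$ times. But the gate has $p$ other partners. Choosing one of them will probably drive the tree through the states $1,2,3,4$, and in state 4 the part of the rim already built breaks up. As in Morris's example, the walk has to win a long series of unlikely steps.

Call an admissible pivot *idle* if it preserves $\sigma$ and $q$. Call it a *split* if it preserves $\sigma$ and lowers $q$ by one.

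In Table 1, the notation $\to(\sigma',\Delta)$ gives the new state and the change in $q$. "Arcs of $P$" and "arcs of $Q$" refer to the complete path of the bundle.

**Table 1.** Infeasible variables and their partners.

| $\sigma$ | Infeasible variable | First group of partners | Second group of partners |
|---|---|---|---|
| 0 | the gate | $p$ arcs of $P$ $\to(1,+1)$ | one spoke $\to(0,+1)$ |
| 1 | the tree spoke of the head | $ap$ missing arcs of $Q$ $\to(2,0)$ | $a$ missing arcs of $P$ $\to(0,0)$; the gate $\to(1,+1)$ |
| 2 | each of the $a$ missing arcs of $P$ | $ap$ arcs of $R$ $\to(3,0)$ | $a$ arcs of $Q$ $\to(0,0)$ |
| 2 | the gate | none | $a$ arcs of $Q$ $\to(1,+1)$; one spoke $\to(2,+1)$ |
| 3 | each of the $a$ arcs of $Q$ | $s_1,\dots,s_F$ $\to(4,0)$ | the missing arc of $R$ $\to(0,0)$ |
| 3 | the gate | none | $a$ arcs of $Q$ $\to(4,+1)$; one spoke $\to(3,+1)$ |
| 4 | the missing arc of $R$ | none | $p$ arcs of $P$ $\to(1,0)$; one spoke $\to(0,0)$ |
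| 4 | each $e_l$ with $l\le i$, where $s_i$ is the tree spoke of the head | $s_1,\dots,s_{l-1}$ $\to(4,-1)$ | the missing arc of $R$ $\to(0,-1)$ |

**Lemma 8.** Suppose $q<M$.

(a) The variables in Table 1 are infeasible and have exactly the partners shown. Every other admissible pivot is idle or a split.

(b) There are at least $q-F$ infeasible variables at least half of whose partners give splits. In state 4 there are at least $q-1$ such variables.

*Proof.* We go through all arcs, beginning with those outside the tree. In each case the new state is read off from the links that the pivot opens and closes.

(i) *The missing arc of a path of $P$ or $Q$.* Its cycle leaves $u$ along that path. If the bundle is closed, the cycle returns along the complete path, and any resulting pivot is idle. If the bundle is not closed, the cycle returns by an earlier arc in (3), so the missing arc is feasible, with one exception. The exception is a path of $P$ in state 2, whose cycle returns backwards through $R$ and $Q$. This is the third row of the table.

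(ii) *The missing arc of $R$.* Its cycle returns to $u$ backwards through $P$. In state 3 it leaves $u$ through $Q$, so the arc is feasible. In state 4 it leaves backwards through the spoke of the head and continues forwards along the rim. This is the seventh row.

(iii) *A missing rim arc $e_j$.* Its cycle leaves $u$ backwards through the spoke of the piece containing $v_j$, and continues forwards along the rim. If the piece containing $v_{j-1}$ has a tree spoke, the cycle returns by that earlier spoke, and $e_j$ is feasible. Otherwise $e_j$ is the gate and $\sigma\in\{0,2,3\}$. In state 0 the cycle continues forwards through $R$ and backwards through $P$. In states 2 and 3 it continues backwards through $Q$. These are the three rows for the gate.

(iv) *A missing spoke $s_j$.* Its cycle returns by $s_j$. If its piece has no tree spoke, the cycle leaves through $P$ or $Q$, and $s_j$ is feasible. If the piece has the tree spoke $s_i$, then $s_j$ is infeasible exactly when $i<j$. Its partners are then $s_i$, which gives an idle pivot, and $e_{i+1},\dots,e_j$, which give splits.

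(v) *A tree arc on an incomplete path.* It points away from $z$ only if it precedes the missing arc. That missing arc is then its only partner, and the pivot is idle.

(vi) *A tree spoke, or an arc of a complete path.* These point towards $z$, with two exceptions.

The first is the spoke of the head in state 1. Its set $X$ consists of $u$, all other pieces, and the initial parts of the paths of $P$ and $Q$. The nontree arcs leaving $X$ are the missing arcs of these paths and the gate. This is the second row.

The second is an arc of the complete path of $Q$ in state 3. Its set $X$ consists of the head, the rest of that path, the final parts of the other paths of $Q$, and the initial part of $R$. The nontree arcs leaving $X$ are $s_1,\dots,s_F$ and the missing arc of $R$. This is the fifth row.

(vii) *A tree rim arc $e_l$.* In states 0 to 3, the rim arcs of the head point towards $z$. In all other cases the piece containing $e_l$ is connected to $z$ through its spoke $s_i$, and $e_l$ is infeasible exactly when $l\le i$. If the piece begins at $v_b$ with $b>0$, the partners are $s_b,\dots,s_{l-1}$, which give splits, and $e_b$, which gives an idle pivot. For the head in state 4 we obtain the last row.

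This proves (a).

For (b), take a tree rim arc $e_l$ outside the head or, in state 4, any tree rim arc other than $e_1$. Let $s_i$ be the tree spoke of its piece. Assign to this arc the variable $e_l$ if $l\le i$, and the variable $s_l$ if $l>i$. The assigned variables are distinct. By (vii) and (iv), each is infeasible, has at least one partner giving a split, and has exactly one other partner. ∎

### 3.3. The potential

**Proposition 9.** Let $\beta$ be a positive integer, let $\gamma=160\beta$, and suppose $p\ge2\gamma$. Take $a=1$ for the uniform rule and $a=p$ for the two-stage rule. Put $\lambda=p/\gamma$ and $q_0=\gamma ap$. From any spanning tree with $q\le q_0$, every $\beta$-biased version of the rule satisfies

$$\Pr[\tau\le T]\le16(T+1)\,\lambda^{-(M-q_0-2)} .$$

*Proof.* Define

$$\Psi=\theta_\sigma\lambda^q,\qquad(\theta_0,\theta_1,\theta_2,\theta_3,\theta_4)=(16\lambda,8,4,2,1).$$

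The *factor* of a pivot from $B$ to $B'$ is $\Psi(B')/\Psi(B)$. Idle pivots have factor 1. Since $\lambda\ge2$, splits and first-group pivots have factor at most $1/2$; we call them *descending*. Second-group pivots have factor at most $16\lambda$. By Lemma 8(a) there are no other admissible pivots when $q<M$.

Let $\Gamma$ be the total unbiased weight of the descending pivots. Let $\Lambda$ be the sum of unbiased weight times factor over the second-group pivots.

**Claim:** If $q_0<q<M$, then $\Lambda\le80\Gamma/\gamma$.

*Proof of the claim.* All weights are at most 1, and pivots with the same infeasible variable have equal weights. By Lemma 8(b),

$$\Gamma\ge(q-F)/2\ \text{ in every state},\qquad\Gamma\ge(q-1)/2\ \text{ in state 4}. \tag{4}$$

In states 2 and 3, the pivots whose infeasible variable is the gate have total weight at most 2. Indeed this weight is $a+1=2$ for the uniform rule and 1 for the two-stage rule.

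Let $W$ be the total weight of the second-group pivots. For $\sigma\le3$ we show that $W\le5\Gamma/p$. This suffices, since then $\Lambda\le16\lambda W\le80\Gamma/\gamma$.

*States 0 and 1.* Table 1 gives $W\le\Gamma/p$ in state 0, and $W\le(a+1)\Gamma/(ap)\le2\Gamma/p$ in state 1.

*State 2, and state 3 with $F\ge p$.* Apart from the gate, the table lists $a$ infeasible variables. Each has at least $p$ times as many partners in the first group as in the second, and the second group is nonempty. Hence $W\le\Gamma/p+2$. These variables also give $\Gamma\ge p$ for the uniform rule, and $\Gamma\ge a/2=p/2$ for the two-stage rule. So $W\le5\Gamma/p$.

*State 3 with $F<p$.* Here $W\le a+2\le3a$, while (4) gives $\Gamma\ge(\gamma ap-p)/2\ge ap$. So $W\le 3\Gamma/p$.

*State 4.* We estimate $\Lambda$ directly. The seventh row contributes at most $8p+16\lambda\le9p$. In the last row, each $e_l$ has $l-1$ descending partners and one partner of factor 16. The arcs with $l\le p$ contribute at most $16p$ in total, and those with $l>p$ contribute at most $16\Gamma/p$. By (4) we have $\Gamma\ge\gamma p/2$. Since also $p\ge2\gamma$,

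$$\Lambda\le25p+16\Gamma/p\le50\Gamma/\gamma+8\Gamma/\gamma .$$

The claim is proved.

Let $Z$ be the sum of the biased weights. For $q_0<q<M$ the claim gives

$$\frac{E\,\Psi(B')}{\Psi(B)}-1\le\frac{\beta\Lambda-\Gamma/2}{Z}\le0 .$$

For $q\le q_0$, both the current tree and the next one have $\Psi\le\eta$, where $\eta=16\lambda^{q_0+2}$. Let $\mathcal G$ be the set of trees with $q=M$. It contains $B^*$, and $\Psi\ge\lambda^M$ on it. Lemma 6 completes the proof. ∎

*Proof of Theorem 4.* For (a), take $a=1$ and $p\sim n/(\beta\ln n)$. For (b), take $a=p$ and $p\sim(n/\ln n)^{1/3}$. In both cases choose $p\equiv n\pmod 2$, so that (2) defines an integer $M$. Then $M=(1/2-o(1))n$, and all costs lie in $[0,n]$.

In case (a) we have $\lambda=n^{1-2\delta-o(1)}$ and $q_0=160\beta p=o(n)$. In case (b) we have $\lambda=n^{1/3-\delta-o(1)}$ and $q_0=p^3/\lambda=o(n)$. In both cases $\lambda\to\infty$, so Proposition 9 applies for large $n$, and $B_0$ has $q=0$. Taking $T=\lambda^{M-q_0-3}$ gives $\Pr[\tau\le T]\le32/\lambda=o(1)$. This proves both bounds.

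It remains to follow the simplex method. Consider the tree obtained from $B_0$ by replacing $s_1,\dots,s_F$ with $e_1,\dots,e_F$, where $0\le F<M$. All its arcs point towards $z$, and by (3) the gate is its only infeasible variable. Among the partners of the gate, $s_{F+1}$ carries flow 1 and each arc of $P_1$ carries at least 2. The ratio test therefore selects $s_{F+1}$. So the simplex method has no choice, and it reaches $B^*$ in $M$ pivots. ∎

## 4. A CAUCHY MATRIX EXAMPLE

A rule that chooses from a sample can try to postpone a bad step by making pivots that preserve the distance. We show that most such pivots multiply the number of infeasible variables, provided every infeasible variable has many partners. The rule therefore cannot wait for long.

### 4.1. The cost of ignoring the ratio test

Let $\ell(B)$ denote the number of infeasible variables at $B$. The following holds in every fully nondegenerate LP.

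**Lemma 10.** For any infeasible variable and any positive integer $h$, at most $h$ of its partners lead to a basis $B'$ with $\ell(B')<h$.

*Proof.* Let $r\in B$ be infeasible, and let $s$ and $j$ be distinct partners of $r$. After the pivot on $(r,s)$,

$$d'_{fj}=d_{rj}\left(\frac{d_{fj}}{d_{rj}}-\frac{d_{fs}}{d_{rs}}\right),\qquad d_{rj}>0 .$$

By nondegeneracy, the ratios $d_{fj}/d_{rj}$ of the partners are distinct. The variable $j$ is infeasible at $B'$ exactly when its ratio exceeds that of $s$. So the partner with the $i$th largest ratio leaves at least $i-1$ infeasible variables, and $\ell(B')<h$ forces $i\le h$.

For an infeasible $s\in N$ with distinct partners $r$ and $j$, the same argument applies to

$$d'_{jg}=d_{js}\left(\frac{d_{jg}}{d_{js}}-\frac{d_{rg}}{d_{rs}}\right),\qquad d_{js}<0 .\qquad∎$$

### 4.2. The linear program

Let $n=2m$, and consider

$$\begin{aligned}\text{maximize}\quad&-\sum_{j=1}^m\varepsilon^jx_j\\ \text{subject to}\quad&x_{m+i}=\varepsilon^i+\sum_{j=1}^mC_{ij}x_j\quad(1\le i\le m),\qquad x\ge0,\end{aligned} \tag{5}$$

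where $C_{ij}=(-1)^{i+j}/(i+j)$.

At every basis, each $d_{ig}$ and each $d_{fj}$ is a nonzero polynomial in $\varepsilon$. Its degree is at most $m$, and its coefficients are, up to sign, ratios of minors of $C$. This is the usual lexicographic perturbation. Hence a sufficiently small rational $\varepsilon>0$ of polynomial encoding length makes (5) fully nondegenerate.

The optimal basis is $B^*=\{m+1,\dots,2m\}$. Up to the signs of its rows and columns, $C$ is a Cauchy matrix, so it is nonsingular. Thus $\{1,\dots,m\}$ is a basis at distance $m$.

The next lemma uses the classical variation-diminishing property of the Cauchy kernel (Karlin, 1968), which we prove in the form needed.

**Lemma 11.** At a basis of (5) with distance $k\le m/4-2$, every infeasible variable has at least $m/4$ partners.

*Proof.* Let $\mu\in\mathbb R^m$ be nonzero, with at most $k+1$ nonzero entries. Then

$$(C\mu)_j=(-1)^j\varphi(j),\qquad\text{where }\ \varphi(\xi)=\sum_i\frac{(-1)^i\mu_i}{i+\xi}.$$

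The function $\varphi$ is a nonzero rational function with no positive pole, and its numerator has degree at most $k$. So at least $\lfloor m/2\rfloor-k$ of the disjoint intervals $[2l-1,2l]\subseteq[1,m]$ contain no zero of $\varphi$. Each such interval gives one positive and one negative entry of $C\mu$.

Now consider the equation of $r\in B$ in the dictionary (1). It is a nontrivial linear combination of the equations of (5). The multiplier $\mu_i$ of the $i$th equation is the coefficient of $x_{m+i}$, so it vanishes unless $m+i=r$ or $m+i\in B^*\setminus B$. Since $C$ is symmetric, the coefficients of $x_1,\dots,x_m$ form the vector $-C\mu$. Discard the coefficient of $x_r$ if it is among them. It follows that at least $\lfloor m/2\rfloor-k-1$ of the entries $d_{rj}$, $j\in N$, have each sign.

For $s\in N$, consider the vector with $x_s=1$, with $x_i=d_{is}$ for $i\in B$, and with all other entries zero. It solves the homogeneous equations of (5), so it has the form $(\mu,C\mu)$ with $\mu\ne0$. Here $\mu_j=0$ unless $j=s$ or $j\in B\setminus B^*$. Discarding the coordinate $s$, we find that at least $\lfloor m/2\rfloor-k-1$ of the entries $d_{is}$, $i\in B$, have each sign.

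Finally, $\lfloor m/2\rfloor-k-1\ge m/4$. ∎

*Proof of Theorem 5.* We use the LP (5). The statement is trivial for $K=0$. If $K\ge1$, then $m\ge80K$, and hence $K\le m/4-2$. Put $L=\log_2n$ and $D=2L+1$.

Let $B$ have distance $k$ with $1\le k\le K$, and put $\ell=\ell(B)\ge1$. Call an admissible pivot *ordinary* if it increases the distance, or if it preserves the distance and at least doubles the number of infeasible variables. Call it *exceptional* otherwise.

We count the exceptional pivots. At most $k\ell$ admissible pivots have a misplaced partner. Any other exceptional pivot has a misplaced infeasible variable and leads to fewer than $2\ell$ infeasible variables. There are $2k$ misplaced variables, so Lemma 10 bounds the number of these pivots by $4k\ell$. Thus at most $5k\ell$ pivots are exceptional.

By Lemma 11 there are at least $\ell m/4$ admissible pivots. The probability that a sample of size $t$ contains an exceptional pivot is therefore at most

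$$\frac{20kt}{m}\le\frac1{4D}. \tag{6}$$

For a basis $B\ne B^*$ at distance $k$, define $\Phi(B)=(L+1)k+\log_2\ell(B)$. Put $\Phi(B^*)=0$ and $\Psi=2^{-\Phi/D}$. At nonoptimal bases we have $1\le\ell(B)\le n$. Hence an ordinary pivot raises $\Phi$ by at least 1, and no pivot lowers $\Phi$ by more than $D$.

Using (6) and the inequality $2^{-\xi}\le1-\xi/2$ for $0\le\xi\le1$, we obtain for $1\le k\le K$

$$\frac{E\,\Psi(B')}{\Psi(B)}\le2^{-1/D}+2\cdot\frac1{4D}\le1 .$$

Every basis at distance at least $K$ has $\Psi\le2^{-K/2}$. This covers the starting basis, and also every successor of a basis with $k>K$. Apply Lemma 6 with $\mathcal G=\{B^*\}$, $H=1$ and $\eta=2^{-K/2}$. ∎

## 4. CONCLUDING REMARKS

For fully nondegenerate LPs with an optimum, the theorem of Fukuda, Lüthi and Namiki gives two guarantees under random choice. Random admissible pivoting takes $n^{O(n)}$ expected steps, and a rule that knows the optimal basis takes polynomially many if it sees $O(n\log n)$ random pivots per step. We have shown that the first guarantee is tight up to the constant in the exponent, and that the sample size in the second is tight up to logarithmic factors.

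Two gaps remain. For the uniform rule, the constant in the exponent lies between $1/2$ and $1$. The critical sample size lies between the orders $n/\log^2n$ and $n\log n$.

The lower bounds concern the biased rules and sample rules defined in Section 2.2. They do not cover the least-index criss-cross rule under a random ordering, and they do not exclude a polynomial admissible pivot algorithm.
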